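\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{propn}{Proposition}
\newtheorem{alg}{Algorithm}

\title{A short proof of detailed balance for parallel marginalization
Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel marginalization accelerates a Markov chain by exchanging some of
its variables with those of a coarser chain. Weare proved that these swaps
satisfy detailed balance even when the marginal densities in the acceptance
probability are estimated from independent or correlated samples. This note
gives one short proof for all of the swap rules. Only the samples leading to
the selected candidate are tracked, and the joint density of the auxiliary
samples is never written down. The argument also covers the variant with
shared random numbers that is used in conditional path sampling.
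\end{abstract}

\section{Introduction}

A Monte Carlo move that draws many auxiliary samples is often easier to
implement than to justify. The swap moves of parallel marginalization
\cite{weare07a,weare07b} are an example. Their natural acceptance
probability involves a marginal density,
$$
\overline{\pi}(a)=\int\pi(a,u)\,du,
$$
which in practice is estimated from $M$ samples. The main result of
\cite{weare07b}, Propositions 1--3 there, is that detailed balance holds
for the exact swap and, for every $M$, for two estimated swaps. Each case
has its own computation. The longest, for correlated samples, rearranges an
integral over two sample sequences tied together by delta functions.

Those computations descend from the proof for the multiple-try method of
Liu, Liang and Wong \cite{liu00}. Qin and Liu \cite{qin01} allow
sequentially generated samples, and the ideas of retracing the selected
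sequence and of using a reversal symmetric factor in the weights are theirs.
In \cite{martino12}, Martino, Del Olmo and Read give a compact proof for such
multi-point rules. They integrate the joint density of all the samples
against a general acceptance ratio, and a second calculation reduces that
ratio to a quotient of sums of weights.

The standard approach today is to regard a move as an involution of an
extended space (see \cite{tierney98,andrieu20,neklyudov20}, and
\cite{storvik11} for a related framework). One writes the density of
everything that was drawn, finds an involution of these variables, checks
its effect on the reference measure, and computes a ratio of densities on
the set where both are positive. A general theorem then gives detailed
balance on the extended space, and a further step projects it to the
original space.

The proof below needs no extended density, ratio of densities or outside
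theorem. It conditions on the list of samples leading to one candidate. The
probability flux along that list is a product of two factors, and neither
changes when the list is read backwards. All other samples enter only
through the expectation of a symmetric function of two numbers.

The ingredients are known. The cancellation \eqref{cancel} underlies the
proofs in \cite{liu00,weare07b}. Yang and Liu \cite[Sections 2.3 and
5.1]{yang21} use it, together with an average over the unselected trials, to
analyze independence samplers; theirs is the closest calculation I know.
Conditioning on a selected point also appears in work on correlated trials
\cite{craiu07,bedard12}. What is added here is to condition on the whole
list, with the two exchanged variables at its ends, and to absorb the coarse
density into the weights. The second half of a swap is then just the first
half applied to the reversed list.

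The next section contains the argument and derives the three results of
\cite{weare07b}. Section 3 treats the rule used in the numerical
experiments of that paper.

\section{Parallel marginalization}

The method samples a product $\pi_0(x_0)\cdots\pi_L(x_L)$ of probability
densities on Euclidean spaces. For $l<L$ the variable $x_l$ is split as
$(\hat x_l,\tilde x_l)$, where $\hat x_l$ lies in the same space as
$x_{l+1}$. A swap at level $l$ exchanges $\hat x_l$ with $x_{l+1}$ and
replaces $\tilde x_l$. It neither reads nor changes the other levels, which
are independent of these two and can be dropped. Write
$$
(a,u,b)=(\hat x_l,\tilde x_l,x_{l+1}),\qquad \pi=\pi_l,\qquad
\rho=\pi_{l+1}.
$$
The target is then $\Pi(a,u,b)=\pi(a,u)\rho(b)$, and a swap has the form
$(a,u,b)\to(b,v,a)$. No relation between $\rho$ and $\overline\pi$ is
assumed.

Let $X$ have density $\Pi$ and let $Y$ be the state after one attempted
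swap. \emph{Detailed balance} means that $(X,Y)$ and $(Y,X)$ have the same
law. All functions are Borel measurable, and $0/0=0\cdot\infty=0$, while
$s/0=\infty$ for $s>0$.

Call a list $\gamma=(a,u^0,\dots,u^k,b)$ a \emph{route}, and call
$x(\gamma)=(a,u^0,b)$ its starting state. The reversed route
$$
\gamma^*=(b,u^k,\dots,u^0,a)
$$
starts at the swapped state $(b,u^k,a)$. A function of routes is
\emph{symmetric} if it takes the same value at $\gamma$ and $\gamma^*$.

Every rule considered below has the following form. It generates random
routes $\Gamma_1,\dots,\Gamma_M$ that start at $X$, each of a fixed length
and with a weight $w(\Gamma_j)\in[0,\infty)$. It selects $J=j$ with
probability $w(\Gamma_j)/S$, where $S=\sum_i w(\Gamma_i)$. It then generates
a second total $S'_J\ge0$ and accepts the move to $x(\Gamma_J^*)$ with
probability $\min\{1,S/S'_J\}$. If $S=0$ the swap is rejected. The law of
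the move is the same if all of $S'_1,\dots,S'_M$ are generated before $J$ is
drawn, so assume that they are. Let $F_j$ be the density of $\Gamma_j$, and
set
$$
h_j(\gamma)=\mathbf{E}\left[\frac{1}{\max\{S,S'_j\}}\ \Big\vert\
\Gamma_j=\gamma\right].
$$

\begin{propn}\label{route}
If $F_jw$ and a version of $h_j$ are symmetric for each $j$, then detailed
balance holds.
\end{propn}

\begin{proof}
Given the routes and the totals, $j$ is selected and accepted with
probability
\begin{equation}\label{cancel}
\frac{w(\Gamma_j)}{S}\,\min\left\{1,\frac{S}{S'_j}\right\}
=\frac{w(\Gamma_j)}{\max\{S,S'_j\}}.
\end{equation}
Conditioning on $\Gamma_j$ therefore gives, for every $g\ge0$,
$$
\mathbf{E}\bigl[g(X,Y);\ J=j,\ \text{accepted}\bigr]
=\int g\bigl(x(\gamma),x(\gamma^*)\bigr)\,
F_j(\gamma)w(\gamma)\,h_j(\gamma)\,d\gamma .
$$
The substitution $\gamma\to\gamma^*$ is a permutation of coordinates, and
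its only effect on the integrand is to exchange the arguments of $g$. Sum
over $j$, and note that $g(X,Y)=g(Y,X)$ when the swap is rejected.
\end{proof}

There is no need to evaluate $h_j$. If, given $\Gamma_j=\gamma$, the totals
$S$ and $S'_j$ are independent with laws $\mu_\gamma$ and $\mu_{\gamma^*}$
from a single family, then
\begin{equation}\label{h}
h_j(\gamma)=\iint\frac{\mu_\gamma(ds)\,\mu_{\gamma^*}(ds')}{\max\{s,s'\}}
\end{equation}
is symmetric, whatever that family may be.

\subsection{Swaps with exact and estimated marginals}

The \emph{exact swap} draws $v$ from $\pi(b,\cdot)/\overline\pi(b)$ and
accepts $(b,v,a)$ with probability
$$
\min\left\{1,\
\frac{\rho(a)\,\overline\pi(b)}{\rho(b)\,\overline\pi(a)}\right\}.
$$
The first algorithm of \cite{weare07b} estimates the two marginals by
importance sampling. It uses a reference density $p(\cdot\,\vert b)$ that
covers $\pi$, so that $p(v\vert b)>0$ whenever $\pi(b,v)>0$.

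\begin{alg}[Independent samples]\label{pm1}
From the state $(a,u,b)$:
\begin{enumerate}
\item Draw $U^1,\dots,U^M$ independently from $p(\cdot\,\vert b)$, and put
$W_U^i=\pi(b,U^i)/p(U^i\vert b)$.
\item Select $J=j$ with probability proportional to $W_U^j$.
\item Put $V^J=u$, draw the other $V^i$ independently from
$p(\cdot\,\vert a)$, and put $W_V^i=\pi(a,V^i)/p(V^i\vert a)$.
\item Accept $(b,U^J,a)$ with probability
\begin{equation}\label{accept}
\min\left\{1,\
\frac{\rho(a)\sum_{i=1}^M W_U^i}{\rho(b)\sum_{i=1}^M W_V^i}\right\}.
\end{equation}
\end{enumerate}
\end{alg}

In each proof below, $S$ is the numerator in \eqref{accept} and $S'_j$ is
the denominator that step 3 produces for the index $j$.

\begin{propn}\label{independent}
Algorithm \ref{pm1} and the exact swap are in detailed balance with $\Pi$.
\end{propn}

\begin{proof}
Take $\Gamma_j=(a,u,U^j,b)$. For $\gamma=(a,u,v,b)$ the density and weight
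are
$$
F_j(\gamma)=\pi(a,u)\rho(b)\,p(v\vert b),\qquad
w(\gamma)=\frac{\pi(b,v)\rho(a)}{p(v\vert b)},
$$
and their product is symmetric. Given $\Gamma_j=\gamma$,
\begin{equation}\label{totals}
S=w(\gamma)+\sum_{i\ne j}w(a,u,U^i,b),\qquad
S'_j=w(\gamma^*)+\sum_{i\ne j}w(b,v,V^i,a).
\end{equation}
These totals are independent, and the second is made from $\gamma^*$ exactly
as the first is made from $\gamma$. So \eqref{h} holds and Proposition
\ref{route} applies.

The exact swap is the case $M=1$, $p(v\vert b)=\pi(b,v)/\overline\pi(b)$.
(Where $\overline\pi(b)$ is $0$ or $\infty$, set $\pi(b,\cdot)=0$, which
changes $\pi$ only on a null set, and let $p(\cdot\,\vert b)$ be any
density.)
\end{proof}

In the second algorithm each sample may depend on all earlier ones. Choose
arbitrary transition densities $p^i(u^i\vert u^0,\dots,u^{i-1};b)$ and write
$$
p(u^1,\dots,u^j\vert u^0;b)=\prod_{i=1}^j
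p^i(u^i\vert u^0,\dots,u^{i-1};b).
$$
Let $\lambda$ be any symmetric function of routes with values in
$[0,\infty)$. Its value at $(a,u^0,\dots,u^j,b)$ is denoted
$\lambda^j((u^0,\dots,u^j),a,b)$ in \cite{weare07b}.

\begin{alg}[Correlated samples]\label{pm2}
From the state $(a,u,b)$:
\begin{enumerate}
\item Put $U^0=u$. For $i=1,\dots,M$ draw $U^i$ from
$p^i(\cdot\,\vert U^0,\dots,U^{i-1};b)$, and put
$$
W_U^i=\pi(b,U^i)\,p(U^{i-1},\dots,U^0\vert U^i;a)\,
\lambda(a,U^0,\dots,U^i,b).
$$
\item Select $J=j$ with probability proportional to $W_U^j$.
\item Put $(V^0,\dots,V^J)=(U^J,\dots,U^0)$. For $i=J+1,\dots,M$ draw $V^i$
from $p^i(\cdot\,\vert V^0,\dots,V^{i-1};a)$. For $i=1,\dots,M$ put
$$
W_V^i=\pi(a,V^i)\,p(V^{i-1},\dots,V^0\vert V^i;b)\,
\lambda(b,V^0,\dots,V^i,a).
$$
\item Accept $(b,U^J,a)$ with probability \eqref{accept}.
\end{enumerate}
\end{alg}

\begin{propn}\label{correlated}
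Algorithm \ref{pm2} is in detailed balance with $\Pi$.
\end{propn}

\begin{proof}
Take $\Gamma_j=(a,U^0,\dots,U^j,b)$. For $\gamma=(a,u^0,\dots,u^j,b)$ the
density and weight are
$$
F_j(\gamma)=\pi(a,u^0)\rho(b)\,p(u^1,\dots,u^j\vert u^0;b),\qquad
w(\gamma)=F_j(\gamma^*)\lambda(\gamma),
$$
and their product is symmetric. By the definitions of $W_U^i$ and $W_V^i$,
$$
S=\sum_{i=1}^M w(a,U^0,\dots,U^i,b),\qquad
S'_j=\sum_{i=1}^M w(b,V^0,\dots,V^i,a).
$$
Given $\Gamma_j=\gamma$, the first total is obtained by continuing $\gamma$
with $p^{j+1},\dots,p^M$, whose parameter is the last entry of the route,
and adding the $M$ weights. Step 3 does the same to $\gamma^*$,
independently. So \eqref{h} holds and Proposition \ref{route} applies.
\end{proof}

This proves Propositions 1--3 of \cite{weare07b}. The two algorithms were
checked separately because they differ even for independent samples:
Algorithm \ref{pm2} reuses $U^1,\dots,U^{J-1}$ where Algorithm \ref{pm1}
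draws afresh.

\subsection{The full chain}

Nothing in this subsection is needed for detailed balance. Let $\Pi$ now
denote the product over all levels. One step of the full chain applies a
product $\tau$ of kernels $\tau_l$ preserving the $\pi_l$ and then, with
probability $\alpha<1$, attempts a swap at a uniformly chosen level. Each
part preserves $\Pi$, hence so does the resulting kernel $\tau_{pm}$.

Suppose that $\tau$ is Harris recurrent. Since
$\tau_{pm}^n\ge(1-\alpha)^n\tau^n$, the full chain is $\Pi$-irreducible, and
by the ergodic theorem its averages converge from $\Pi$-almost every
starting point. If every $\tau(\cdot\,\vert x)$ is absolutely continuous
with respect to $\Pi$, then so is every $\tau_{pm}(\cdot\,\vert x)$. The
chain then leaves the exceptional set in one step and is Harris recurrent.

It is remarked without proof in \cite{weare07b} that Harris recurrence
passes from $\tau$ to $\tau_{pm}$. For arbitrary kernels this can fail, by
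an escape along a null set of the kind studied in \cite{roberts06}. Let
$L=1$, $\alpha>0$, and let $\Pi$ be standard Gaussian on $\mathbb{R}^3$, so
that the exact swap is always accepted. Let $\tau_0$ redraw $(a,u)$ from
$\pi_0$ unless $a$ is a positive integer. In that case an odd $a$ is raised
by one, while at an even $a$ the state is redrawn with probability $2^{-a}$
and otherwise held. Let $\tau_1$ act on $b$ in the same way, with odd and
even exchanged. Under $\tau$ both levels are eventually redrawn at every
step, so $\tau$ is Harris recurrent. Now start $\tau_{pm}$ from $a=2k$,
$b=2k+1$. Until the first redraw, each swap is followed by an increase of
both integers by one, and the mean time between swaps is $1/\alpha$. The
probability of ever redrawing is thus at most
$\alpha^{-1}\sum_{n\ge0}2^{1-2k-n}$, which is below $1$ for large $k$. With
positive probability the chain stays in a $\Pi$-null set forever.

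\section{Conditional path sampling}

In the bridge sampling and smoothing experiments of \cite{weare07b}, $a$ and
$b$ are paths on a coarse time grid and $u$ holds the values at the
midpoints. The reference density is $p(v\vert b)=\varphi(v-m(b))$, where
$m(b)$ interpolates $b$ linearly and $\varphi$ is a centered Gaussian
density. One set of Gaussian vectors serves for both estimates.

\begin{alg}[Shared random numbers]\label{pm3}
Draw $\zeta^1,\dots,\zeta^M$ independently from $\varphi$. Run Algorithm
\ref{pm1} with $U^i=m(b)+\zeta^i$ for all $i$ and $V^i=m(a)+\zeta^i$ for
$i\ne J$.
\end{alg}

This rule is stated in \cite{weare07a} to preserve $\Pi$, but the
propositions of \cite{weare07b} do not cover it.

\begin{propn}
Algorithm \ref{pm3} is in detailed balance with $\Pi$.
\end{propn}

\begin{proof}
The routes, densities and weights are those of Proposition
\ref{independent}. The family $\zeta=(\zeta^i)_{i\ne j}$ is independent of
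$\Gamma_j$, and the totals \eqref{totals} are $T(\gamma,\zeta)$ and
$T(\gamma^*,\zeta)$, where
$$
T(\gamma,\zeta)=w(\gamma)+\sum_{i\ne j}w\bigl(a,u,m(b)+\zeta^i,b\bigr).
$$
Hence
$h_j(\gamma)=\mathbf{E}\bigl[1/\max\{T(\gamma,\zeta),T(\gamma^*,\zeta)\}\bigr]$
is symmetric, and Proposition \ref{route} applies.
\end{proof}

\section{Conclusion}

Detailed balance for all four swap rules follows from the identity
\eqref{cancel} and the reversal of a list. For correlated samples the whole
argument is visible in the flux along a route,
$$
F_j(\gamma)\,F_j(\gamma^*)\,\lambda(\gamma)
\iint\frac{\mu_\gamma(ds)\,\mu_{\gamma^*}(ds')}{\max\{s,s'\}} .
$$
The samples off the route affect only the laws $\mu_\gamma$. They influence
how often a swap is accepted, but they cannot disturb the balance so long as
a route and its reversal are continued by the same rule.

\end{document}
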